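\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{Score Recovery via a Sum of Row Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise differences of a score vector form a skew-symmetric matrix of
rank two. Gleich and Lim showed that nuclear norm minimization recovers this
matrix from $O(n\nu\log^2 n)$ random coefficients, where $\nu$ measures how
concentrated the scores are. They rely on a theorem of Gross, whose proof
builds a dual certificate over many rounds of fresh samples. We give a short,
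direct proof with no iteration. The idea is to measure a perturbation by a
weighted sum of row norms instead of the Frobenius norm. Recovery then follows
from an elementary inequality and two applications of the matrix Bernstein
bound. The proof needs only $O(n\nu\log n)$ samples.
\end{abstract}

\noindent\textbf{Keywords:} rank aggregation, matrix completion, nuclear norm

\section{Introduction}

A natural way to rank $n$ items is to give each one a score $s_i$ and sort.
Data, however, often come as comparisons, and only for a few of the pairs. If
comparing $i$ with $j$ reveals $s_i-s_j$, then the data are entries of
\[
  Y = se^T - es^T ,
\]
where $e$ is the all-ones vector. \citet{GL} proposed filling in $Y$ by
minimizing the nuclear norm and then reading off the centered scores as
$Ye/n$. Their main theorem says that this works exactly, with probability at
least $1-n^{-\beta}$, given $O(n\nu(1+\beta)\log^2 n)$ random coefficients.

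Their proof checks the hypotheses of a general theorem of \citet{Gross}, and
the difficulty lies in that theorem. There, a perturbation that the samples
cannot see is split into a tangent part and a normal part. The Frobenius norm
of the first is bounded by that of the second, but only up to a power of $n$.
To pay for this loss one needs a very accurate dual certificate, which the
\emph{golfing scheme} builds in about $\log n$ rounds.

We show that the loss disappears when the tangent part is measured by a
weighted sum of row norms. Constant accuracy is then enough, and the rescaled
sample of $Y$ is already a good enough certificate.

\paragraph{Our contributions}
\begin{itemize}
\item We prove the recovery theorem of Gleich and Lim from linear algebra and
the matrix Bernstein inequality. There is no sample splitting, no sequence of
certificates, and no random operator on a space of matrices.
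\item We isolate the reason for recovery in one deterministic inequality,
Lemma~\ref{lem:rows}.
\item At no extra cost, we get $\log n$ in place of $\log^2 n$, and uniqueness
among all complex matrices.
\end{itemize}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix, and $\|\cdot\|_*$ for the nuclear norm. Also,
$\langle X,Z\rangle=\tr(X^*Z)$, $\imath=\sqrt{-1}$, and $e_i$ is the $i$th
coordinate vector. A sum over $i,j$ includes all $n^2$ ordered pairs.
Throughout, $s\in\mathbb{R}^n$ is nonzero and $s^Te=0$, so $n\ge2$. We fix
\[
  \theta=\max_i s_i^2/(s^Ts), \qquad \nu\ge(n\theta+1)/4, \qquad
  \beta>0, \qquad \eps=1/256 .
\]
Table~\ref{tab:notation} lists the other recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
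\midrule
$U$, $P$ & an orthonormal basis for the range of $Y$, and the projector $UU^T$\\
$u_i$, $w_i$ & the $i$th row of $U$ and its length\\
$E$ & the matrix $Y$ scaled to have spectral norm one\\
$M$, $R$ & a sampling mask and its error $M-ee^T$\\
$Z^\perp$ & the normal part $(I-P)Z(I-P)$ of a matrix $Z$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:masks} contains the probabilistic estimates, and
Section~\ref{sec:unseen} the deterministic ones. We compare them with earlier
work in Section~\ref{sec:other}, and state and prove the recovery theorem in
Section~\ref{sec:recovery}. The argument runs as follows.
\begin{center}
Random samples\\
$\Downarrow$ \rlap{(\S\ref{sec:masks})}\\
Balanced masks\\
$\Downarrow$ \rlap{(\S\ref{sec:unseen})}\\
An unobserved matrix is controlled by its normal part\\
$\Downarrow$ \rlap{(\S\ref{sec:recovery})}\\
Exact recovery
\end{center}

\section{Pairwise Sampling Masks}\label{sec:masks}

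We begin by factoring $Y$. Put
\[
  U=\begin{bmatrix} s/\|s\| & e/\sqrt n\end{bmatrix},\qquad
  J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
  E=UJU^T,\qquad P=UU^T .
\]
The columns of $U$ are orthonormal and $Y=\sqrt n\,\|s\|\,E$. Hence $\|E\|=1$
and $\langle E,Y\rangle=\|Y\|_*$. Let $u_i\in\mathbb{R}^2$ be the $i$th row of
$U$, written as a column, and let $w_i=\|u_i\|$ and $D=\diag(w_1,\dots,w_n)$.
Then
\begin{equation}\label{eq:frame}
  \sum_i u_iu_i^T=I,\qquad \sum_i w_i^2=2,\qquad
  0<w_i^2\le\theta+1/n\le 4\nu/n .
\end{equation}

Gleich and Lim sample from the $n^2$ elements of the basis
$\mathcal H=\mathcal S\cup\mathcal K\cup\mathcal D$, where
\[
  \mathcal S=\Bigl\{\tfrac{1}{\sqrt2}(e_ie_j^T+e_je_i^T)\Bigr\}_{i<j},\qquad
  \mathcal K=\Bigl\{\tfrac{\imath}{\sqrt2}(e_ie_j^T-e_je_i^T)\Bigr\}_{i<j},\qquad
  \mathcal D=\{e_ie_i^T\}_{i}.
\]
Make $m$ independent uniform draws from $\mathcal H$. Each unordered pair
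$\{i,j\}$, with $i=j$ allowed, labels exactly one element of
$\mathcal K\cup\mathcal D$. Let $M^-_{ij}$ be $n^2/m$ times the number of
draws of that element. Define $M^+$ in the same way from
$\mathcal S\cup\mathcal D$. These two \emph{masks} have the same distribution,
and their mean is $ee^T$. We need them to be near the mean in two senses.

\begin{definition}
Let $M$ be a symmetric matrix with nonnegative entries. Put $R=M-ee^T$ and
$G_i=\sum_j R_{ij}u_ju_j^T$. We call $M$ \emph{balanced} if
\[
  \|DRD\|\le\eps \qquad\text{and}\qquad \|G_i\|\le\eps\ \text{ for every } i .
\]
\end{definition}

Both conditions follow from the one result that we import.

\begin{theorem}[Matrix Bernstein inequality]\label{thm:bernstein}
Let $T$ be a random real symmetric $d\times d$ matrix with $\|T\|\le b$ and
$\|\Ex T^2\|\le 2b$. Let $\bar T$ be the average of $m$ independent copies of
$T$. Then, for $0<\delta\le1$,
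\[
  \Pr\{\|\bar T-\Ex T\|>\delta\}\le 2d\exp\bigl(-m\delta^2/(6b)\bigr).
\]
\end{theorem}

This is Theorem~1.4 of \citet{Tropp} applied to the copies of $\pm(T-\Ex T)$,
whose norm and variance are both at most $2b$.

\begin{lemma}\label{lem:masks}
If $m\ge 2^{23}\,n\nu(1+\beta)\log n$, then $M^-$ and $M^+$ are both balanced
with probability at least $1-n^{-\beta}$.
\end{lemma}

\begin{proof}
Let $b=4n\nu$, so that $n^2w_i^2\le b$ by \eqref{eq:frame}. Each mask is the
average of $m$ independent copies of the mask $M'$ of a single draw. The
matrix $M'$ is either zero, or has the value $n^2$ in the positions $(i,j)$
and $(j,i)$ of one pair and zeros elsewhere. Each pair has probability
$n^{-2}$.

For the first condition take $T=DM'D$. Then $\|T\|\le b$, and $\Ex T^2$ is
diagonal with entries $n^2w_i^2\sum_jw_j^2\le 2b$. For the second, fix $i$ and
take the $2\times2$ matrix $T=\sum_jM'_{ij}u_ju_j^T$. Then $\|T\|\le b$ and
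$\Ex T^2=\sum_j n^2w_j^2\,u_ju_j^T\preceq bI$. By
Theorem~\ref{thm:bernstein}, the probability that some condition fails for
either mask is at most
\[
  2(2n+4n)\exp\bigl(-m\eps^2/(24n\nu)\bigr)
  \le 12\,n^{1-5(1+\beta)}\le n^{-\beta}. \qedhere
\]
\end{proof}

We will use the condition $\|DRD\|\le\eps$ in a vector form. For any $f_i,g_j$
in a real Hilbert space,
\begin{equation}\label{eq:mixing}
  \Bigl|\sum_{i,j}R_{ij}\langle f_i,g_j\rangle\Bigr|
  \le\eps\Bigl(\sum_i\frac{\|f_i\|^2}{w_i^2}\Bigr)^{1/2}
         \Bigl(\sum_j\frac{\|g_j\|^2}{w_j^2}\Bigr)^{1/2}.
\end{equation}
For scalars this is the condition itself. For vectors, sum the scalar case
over orthonormal coordinates and apply Cauchy--Schwarz.

\section{Unobserved Matrices and the Nuclear Norm}\label{sec:unseen}

Nothing in this section is random. Fix a balanced $M$ and a real matrix $Z$
with $Z^T=\sigma Z$, where $\sigma=\pm1$. Suppose that $Z$ is
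\emph{unobserved} by $M$, meaning that $Z_{ij}=0$ whenever $M_{ij}>0$.

Split $Z$ into its normal part $Z^\perp=(I-P)Z(I-P)$ and its tangent part
$L=ZP+PZ-PZP$. Set $A=(I-P/2)LU$. Since $LU=ZU$, we have
$L=AU^T+\sigma UA^T$. In terms of the rows $a_i\in\mathbb{R}^2$ of $A$,
\begin{equation}\label{eq:L}
  L_{ij}=a_i^Tu_j+\sigma\,a_j^Tu_i .
\end{equation}
We measure the tangent part by the weighted sum of row norms
\[
  N=\sum_i w_i\|a_i\| .
\]

\begin{lemma}\label{lem:rows}
We have $N\le 64\|Z^\perp\|_*$. In particular, $Z^\perp=0$ implies $Z=0$.
\end{lemma}

\begin{proof}
Write $a_i=t_iv_i$ with $t_i\ge0$ and $\|v_i\|=w_i$. Then $N=\sum_it_iw_i^2$
and $|L_{ij}|\le(t_i+t_j)w_iw_j$. With the convention $0/0=0$, define
\[
  F_{ij}=\frac{L_{ij}^2}{t_i+t_j}.
\]
We compare the full sum of the $F_{ij}$ with the sampled sum.

\emph{The full sum is large.} The $i$th row of $LU$ has norm at most
$r_i=\sum_jw_j|L_{ij}|$. Since $|P_{ik}|\le w_iw_k$, we get
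$\|a_i\|\le r_i+\frac12w_i\sum_kw_kr_k$, and so $N\le2\sum_iw_ir_i$. By
Cauchy--Schwarz,
\[
  N^2\le4\Bigl(\sum_{i,j}w_iw_j|L_{ij}|\Bigr)^2
  \le4\Bigl(\sum_{i,j}(t_i+t_j)w_i^2w_j^2\Bigr)\sum_{i,j}F_{ij}
  =16N\sum_{i,j}F_{ij}.
\]
Thus $\sum_{i,j}F_{ij}\ge N/16$.

\emph{The sampled sum is small.} We have $F_{ij}\le w_iw_j|L_{ij}|$, and
$L_{ij}=-Z^\perp_{ij}$ whenever $M_{ij}>0$. Therefore
\[
  \sum_{i,j}M_{ij}F_{ij}\le\sum_{i,j}(DMD)_{ij}\,|Z^\perp_{ij}|
  \le\|DMD\|\,\|Z^\perp\|_*\le3\|Z^\perp\|_* .
\]
For the middle step, expand $Z^\perp$ by its SVD and note that
$\sum_{i,j}(DMD)_{ij}|p_i||q_j|\le\|DMD\|$ for unit vectors $p,q$. The last
step uses $\|DMD\|\le\|Dee^TD\|+\eps=2+\eps$.

\emph{The two sums are close.} Let $\alpha_{ij}=v_i^Tu_j$, so that
$L_{ij}=t_i\alpha_{ij}+\sigma t_j\alpha_{ji}$. Expanding the squares verifies
the identity
\begin{equation}\label{eq:identity}
  F_{ij}=t_i\alpha_{ij}^2+t_j\alpha_{ji}^2
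  -\frac{t_it_j}{t_i+t_j}\,(\alpha_{ij}-\sigma\alpha_{ji})^2 .
\end{equation}
Multiply by $R_{ij}$ and sum. The first term gives $\sum_it_i\,v_i^TG_iv_i$,
which is at most $\eps N$ in absolute value. The second gives the same, since
$R$ is symmetric.

The last term of \eqref{eq:identity} is an inner product. Let $x_i=(v_i,u_i)$
and $y_j=(u_j,-\sigma v_j)$ in $\mathbb{R}^4$, so that
$x_i^Ty_j=\alpha_{ij}-\sigma\alpha_{ji}$. In
$L^2\bigl((0,\infty);\mathbb{R}^4\otimes\mathbb{R}^4\bigr)$, take
\[
  f_i(\tau)=t_i\exp(-t_i\tau)\;x_i\otimes x_i,\qquad
  g_j(\tau)=t_j\exp(-t_j\tau)\;y_j\otimes y_j .
\]
Then
\[
  \langle f_i,g_j\rangle=\frac{t_it_j}{t_i+t_j}(x_i^Ty_j)^2,\qquad
  \|f_i\|^2=\|g_i\|^2=\frac{t_i}{2}(2w_i^2)^2=2t_iw_i^4 .
\]
By \eqref{eq:mixing}, this term contributes at most $2\eps N$ in absolute
value. Hence $\bigl|\sum_{i,j}R_{ij}F_{ij}\bigr|\le4\eps N=N/64$.

Since $M_{ij}-R_{ij}=1$, the three estimates give
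$N/16\le3\|Z^\perp\|_*+N/64$, which is the stated bound. If $Z^\perp=0$, then
$N=0$, so $A=0$ and $Z=L=0$.
\end{proof}

It follows that an unobserved matrix cannot correlate much with $E$.

\begin{lemma}\label{lem:corr}
We have $|\langle E,Z\rangle|\le\frac23\|Z^\perp\|_*$.
\end{lemma}

\begin{proof}
Because $Z$ is unobserved, $Z_{ij}=-R_{ij}Z_{ij}$. Thus
\[
  -\langle E,Z\rangle=\sum_{i,j}R_{ij}\,(u_i^TJu_j)\,L_{ij}
  +\sum_{i,j}R_{ij}\,(u_i^TJu_j)\,Z^\perp_{ij}.
\]
Each of the two terms in \eqref{eq:L} contributes $\pm\sum_iu_i^TJG_ia_i$ to
the first sum, which is therefore at most $2\eps N$ in absolute value. In the
second sum, expand $Z^\perp$ by its SVD. For each pair $p,q$ of unit singular
vectors, apply \eqref{eq:mixing} with $f_i=p_iu_i$ and $g_j=q_jJu_j$. This
bounds the second sum by $\eps\|Z^\perp\|_*$. By Lemma~\ref{lem:rows}, the
total is at most $129\eps\|Z^\perp\|_*\le\frac23\|Z^\perp\|_*$.
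\end{proof}

\section{Other Approaches}\label{sec:other}

Before finishing the proof, we place these lemmas among earlier arguments.
\citet{CR} and \citet{CT} expand a dual certificate in a Neumann series and
estimate its terms. \citet{Gross} replaced that analysis with the golfing
scheme, which \citet{Recht} and \citet{Chen} developed further and which
remains the textbook proof \citep[\S16.4]{BSS}. It needs a near-isometry on
the tangent space, a spectral bound and an entrywise contraction for each
iterate, and an induction over independent batches. \citet{DC} reduce the
number of batches by a leave-one-out analysis.

Recently, \citet{Hariri} and \citet{Yan} obtained the optimal sample size for
entrywise sampling, with a single logarithm, at every rank. Both use
certificates with about $\log n$ terms, controlled by trace moments and by
$U$-statistics respectively. We therefore do not claim the single logarithm as
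a new rate. What we add is Lemma~\ref{lem:rows}, which lets the certificate
stop at its first term, the matrix with entries $M_{ij}E_{ij}$.

The closest hypotheses to ours are those of \citet{BJ}, who assume a spectral
gap for the mask and near-isotropy of subsets of the rows of $U$. A balanced
mask satisfies a weighted form of the first assumption, and the second only on
sampled neighborhoods. \citet{BV} report a gap in that paper's recovery proof
and give another sufficient condition. It requires the sampled fraction of
entries to exceed the squared errors in the two assumptions. Here a fixed
$\eps$ suffices, however sparse the mask.

Several of our ingredients are borrowed. The tangent and normal splitting and
the subgradient inequality \eqref{eq:subgradient} are as in \citet{CR}.
Independent draws, matrix Bernstein bounds and inexact certificates were
brought to this problem by \citet{Gross}. Inequalities like \eqref{eq:mixing}
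underlie the approximation bounds of \citet{HSS}, and \citet{Chen} tracks a
maximum of row norms, which is dual to a sum of row norms. Pairing an $\ell_1$
estimate with a one-step certificate is the strategy of \citet{CSV} for
Gaussian phase retrieval. Finally, Lemma~\ref{lem:rows} is in the spirit of
the $\ell_1$ Poincar\'e inequality for expanders \citep{Matousek}, and its
integral is the classical proof that Cauchy matrices are positive semidefinite
\citep{Bhatia}.

\section{Recoverability}\label{sec:recovery}

We can now state and prove the recovery theorem.

\begin{theorem}\label{thm:main}
Let $s\in\mathbb{R}^n$ be nonzero with $s^Te=0$, and let $Y=se^T-es^T$. Let
$\theta=\max_is_i^2/(s^Ts)$, $\nu\ge(n\theta+1)/4$ and $\beta>0$. Let $\Omega$
be a uniformly random subset of $\mathcal H$ of size
\[
  m\ge 2^{23}\,n\nu(1+\beta)\log n ,
\]
or the set obtained from $m$ independent uniform draws. With probability at
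least $1-n^{-\beta}$, the matrix $\imath Y$ is the unique solution in
$\mathbb{C}^{n\times n}$ of
\[
  \text{minimize }\ \|X\|_* \quad\text{subject to}\quad
  \tr(X^*W)=\tr\bigl((\imath Y)^*W\bigr)\ \text{ for all } W\in\Omega .
\]
\end{theorem}

\citet{GL} take $\nu=\max\bigl((n\theta+1)/4,\,n\rho^2\bigr)$, where
$\rho=(\max_is_i-\min_is_i)/\|s\|$, and ask for a constant times
$2n\nu(1+\beta)(\log n)^2$ samples. Since $2\log n\ge1$,
Theorem~\ref{thm:main} contains their statement, whether $X$ ranges over
Hermitian matrices or over all complex ones.

\begin{proof}
It suffices to treat independent draws. Indeed, padding the set of draws with
random new elements until it has size $m$ gives a uniform $m$-subset, and
further constraints satisfied by $\imath Y$ keep it the unique solution. By
Lemma~\ref{lem:masks}, we may then assume that $M^-$ and $M^+$ are balanced.

Let $X=\imath(Y+\Delta)$ be feasible. The constraints from $\mathcal K$,
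$\mathcal S$ and $\mathcal D$ read $\Delta_{ij}-\Delta_{ji}=0$,
$\Delta_{ij}+\Delta_{ji}=0$ and $\Delta_{ii}=0$. Split $\re\Delta$ and
$\im\Delta$ into skew-symmetric and symmetric parts. Of these four real
matrices, the skew-symmetric ones are unobserved by $M^-$ and the symmetric
ones by $M^+$.

Let $V_1\Sigma V_2^*$ be a compact SVD of $\Delta^\perp$, and let
$V=V_1V_2^*$ (with $V=0$ if $\Delta^\perp=0$). Since $PV=VP=0$ and $E=PEP$, we
have $\|E+V\|=1$ and $\langle V,Y\rangle=0$. By duality of the spectral and
nuclear norms,
\begin{equation}\label{eq:subgradient}
  \|X\|_*\ge\re\langle E+V,\,Y+\Delta\rangle
  =\|Y\|_*+\re\langle E,\Delta\rangle+\|\Delta^\perp\|_* .
\end{equation}
Let $Z$ be the skew-symmetric part of $\re\Delta$. As $E$ is real and
skew-symmetric, $\re\langle E,\Delta\rangle=\langle E,Z\rangle$. Also,
$Z^\perp$ is the skew-symmetric part of $\re\Delta^\perp$, so
$\|Z^\perp\|_*\le\|\Delta^\perp\|_*$. Lemma~\ref{lem:corr} now gives
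\[
  \|X\|_*\ge\|Y\|_*+\tfrac13\|\Delta^\perp\|_* .
\]
Hence $\imath Y$ is optimal, and every optimal $X$ has $\Delta^\perp=0$. In
that case each of the four real matrices has zero normal part, and so vanishes
by Lemma~\ref{lem:rows}. Thus $X=\imath Y$.
\end{proof}

\section{Conclusion}

Exact recovery of $Y$, and with it the scores $s=Ye/n$, rests on two facts
about the sample: (i) the weighted mask is close to its mean in spectral norm,
and (ii) each item sees a $2\times2$ Gram matrix close to the identity. Both
are direct consequences of the Bernstein inequality. Identity
\eqref{eq:identity} turns them into a bound on unobserved matrices whose
constant does not depend on $n$, and this removes the need to refine a
certificate.

We made no effort to reduce the numerical constant. The argument also uses the
small rank, through $\sum_iw_i^2=2$, so it does not replace the general
theorems when the rank grows. Whether a version of Lemma~\ref{lem:rows} gives
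the optimal dependence on the rank is a question we leave open.

\end{document}
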